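# Counting Pairs: A Short Utility Proof for Private Count Mean Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating how often items occur in a population is useful, but the items themselves may be sensitive. Count Mean Sketch (CMS), introduced by Apple's Differential Privacy Team, produces such estimates under local differential privacy. Its utility theorem says that the estimates are unbiased and bounds their variance. We give a short proof of this theorem with the original hypotheses and constants. The proof fixes the sketch row used by each record, after which the variance reduces to counting pairs of records with the same value and the same row. It needs no lemmas, gives the variance exactly, and covers the Hadamard variant after a change to the noise calculation.

## 1 Introduction

Anyone deploying a private frequency estimator must choose its parameters. How much accuracy does privacy cost? How long should a report be? How many hash functions are enough? For CMS, the main theorem of *Learning with Privacy at Scale* [1, Theorem 4.2] answers all three questions with one variance bound.

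The proof in [1] represents each of the $n$ records by $k$ dependent random variables, one for each row of the sketch, of which all but one vanish. Three lemmas compute their means, second moments and covariances case by case, each handling the privacy noise, the row choice and the hashing together. A sum over pairs of records and pairs of rows then gives the variance.

We observe that the estimator is unbiased for *every fixed choice of rows*, so the rows can be held fixed until the last step. The error is then independent noise plus a sum of centered collision indicators, and any two of these indicators are either equal or independent. It remains to count the equal pairs.

This paper makes the following contributions:

1. We prove the CMS utility theorem from one identity, two second moments and one count (Theorem 4.2, proved in Appendix A).
2. We obtain the utility theorem for Hadamard Count Mean Sketch (HCMS) from the same argument (Theorem 4.4, proved in Appendix B).
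3. We show that the row choices need less randomness than the protocol provides, while the three-wise independent hash family cannot be replaced by a pairwise independent one (Section 5).

## 2 Related Work

The algorithms and the four guarantees in Section 4 are due to [1]. The exact variances also appear there, as intermediate lines in the appendices. Our contribution is the simpler derivation. We use three-wise independence for the same purpose as [1, Lemma A.3], namely to evaluate the probability of a triple collision. Zhang, Lin and Yin [10] follow the row-by-row moment calculations of [1] for a variant of CMS.

The closest alternative analysis is that of Pan [7], who writes the estimator as a sum over records, as we do. Pan fixes the hash functions and lets the rows vary. The estimator is then biased in general, and its mean and variance depend on the fraction of rows in which two values collide [7, Theorem 3.2, Lemma 3.1 and Theorem 3.3]. A further result gives the mean and variance of the bias for fully random hash functions [7, Theorem 3.10]. One can recover the utility theorem by checking that last result under three-wise independence, averaging the conditional variance over the hash functions, and applying the law of total variance. Fixing the rows instead avoids this work: there are no collision fractions and no conditional bias to analyze, and one count gives both hashing terms of the bound.

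Jiang et al. [6] analyze a generalization of CMS and report a correction to the variance calculation of [1]. Our exact formula agrees with the original one. We return to this point in Section 5.

The individual tools we use are standard. Debiasing a flipped bit is Warner's randomized response [9], and its variance for one-hot encodings is given by Wang et al. [8]. Expanding a square so that independent collisions drop out is the usual analysis of the count sketch [4]. Counting pairs that land in the same bucket is the basic calculation of universal and perfect hashing [3, 5]. Bassily et al. [2] treat hashing, the assignment of users to rows, and privatization as separate sources of error for related estimators.

## 3 Background and Notation

A dataset is a fixed sequence $d_1,\dots,d_n$ of elements of a finite universe $\mathcal D$, with $n\ge1$. Let $f(x)$ be the number of records equal to $x$. For a query $d\in\mathcal D$, put

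$$
F_2=\sum_{x\in\mathcal D}f(x)^2,\qquad P_d=\sum_{x\ne d}f(x)\bigl(f(x)-1\bigr)\le F_2 .
$$

Thus $P_d$ counts the ordered pairs of distinct records that share a value other than $d$. We write $[k]=\{1,\dots,k\}$.

**Definition 3.1 (Local Randomizer).** *A randomized map is an $\epsilon$-local randomizer if changing its input changes the probability of each output by a factor of at most $e^\epsilon$. A protocol that accesses each record only through one such map is $\epsilon$-locally differentially private.*

**Definition 3.2 (Three-wise Independence).** *A family of maps $\mathcal D\to[m]$ is three-wise independent if a uniformly random member takes independent uniform values on any set of at most three distinct elements.*

As in [1], both protocols begin by drawing $h_1,\dots,h_k$ independently from such a family. The clients' random choices are independent of one another and of these functions. Expectations in the utility theorems are over both the hash functions and the clients' choices.

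## 4 Algorithms and Guarantees

We recall the two protocols and state their guarantees, keeping the theorem numbers of [1].

### 4.1 Private Count Mean Sketch

#### 4.1.1 Client-Side Algorithm

The client holding $d_i$ proceeds as follows.

1. Choose a row $j_i\in[k]$ uniformly.
2. Form $\boldsymbol v_i\in\{-1,1\}^m$, whose only $+1$ is at position $h_{j_i}(d_i)$.
3. Multiply each coordinate by an independent sign, equal to $+1$ with probability $e^{\epsilon/2}/(e^{\epsilon/2}+1)$.
4. Send the resulting vector $\tilde{\boldsymbol v}_i$ and the row $j_i$.

**Theorem 4.1 (Privacy guarantee).** *For any fixed hash functions, CMS is $\epsilon$-locally differentially private.*

*Proof.* The distribution of the row does not depend on the input. Given the row, two encodings differ in at most two coordinates, and each changes the probability of a report by a factor of at most $e^{\epsilon/2}$. □

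#### 4.1.2 Server-Side Algorithm

Let $c=(e^{\epsilon/2}+1)/(e^{\epsilon/2}-1)$, so that each random sign has mean $1/c$. Starting from the zero matrix $\mathrm M\in\mathbb R^{k\times m}$, the server adds $k(c\tilde{\boldsymbol v}_i+\mathbf 1)/2$ to row $j_i$ for each $i$. Its estimate is

$$
\tilde f(d)=\frac m{m-1}\left(\frac1k\sum_{j=1}^k \mathrm M[j,h_j(d)]-\frac nm\right). \tag{1}
$$

The main theorem follows. Its complete proof is in Appendix A.

**Theorem 4.2 (Utility guarantee).** *Let $\epsilon>0$, $m\ge2$, $k\ge1$ and $d\in\mathcal D$, and put $\sigma^2=e^{\epsilon/2}/(e^{\epsilon/2}-1)^2$. The CMS estimate satisfies $\mathbb E[\tilde f(d)]=f(d)$ and*

$$
\begin{aligned}
\mathbf{Var}[\tilde f(d)]
&=\left(\frac m{m-1}\right)^2\left[n\sigma^2+\left(\frac1m-\frac1{m^2}\right)\left(n-f(d)+\frac{P_d}k\right)\right]\\
&\le\left(\frac m{m-1}\right)^2\left(\sigma^2+\frac1m+\frac{F_2}{nkm}\right)n .
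\end{aligned}
$$

### 4.2 Private Hadamard Count Mean Sketch

Let $m$ be a power of two and let $H$ be the $m\times m$ Sylvester–Hadamard matrix. Its entries are $\pm1$, and $H^2$ is $m$ times the identity.

#### 4.2.1 Client-Side Algorithm

The client holding $d_i$ proceeds as follows.

1. Choose $j_i\in[k]$ and $\ell_i\in[m]$ uniformly and independently.
2. Draw an independent sign $B_i$, equal to $+1$ with probability $e^\epsilon/(e^\epsilon+1)$.
3. Send $\tilde w_i=B_i\,H[\ell_i,h_{j_i}(d_i)]$ together with $j_i$ and $\ell_i$.

**Theorem 4.3 (Privacy guarantee).** *For any fixed hash functions, HCMS is $\epsilon$-locally differentially private.*

*Proof.* The distribution of the indices does not depend on the input. Given the indices, each value of $\tilde w_i$ has probability either $e^\epsilon/(e^\epsilon+1)$ or $1/(e^\epsilon+1)$. □

#### 4.2.2 Server-Side Algorithm

Let $\gamma=(e^\epsilon+1)/(e^\epsilon-1)$. Starting from the zero matrix, the server adds $k\gamma\tilde w_i$ to entry $(j_i,\ell_i)$ for each $i$. It multiplies the result on the right by $H^\top$ to obtain $\mathrm M$, and returns (1). We prove the following in Appendix B.

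**Theorem 4.4 (Utility guarantee).** *Let $\epsilon>0$, $k\ge1$ and $d\in\mathcal D$, and let $m\ge2$ be a power of two. The HCMS estimate satisfies $\mathbb E[\tilde f(d)]=f(d)$ and*

$$
\mathbf{Var}[\tilde f(d)]\le\left(\frac m{m-1}\right)^2\left(\gamma^2+\frac{F_2}{nkm}\right)n .
$$

## 5 Balancing Utility and Randomness

The proof shows what each source of randomness is needed for. Nothing in this section is used in the appendices.

**Row choices.** Unbiasedness holds whenever the rows are chosen independently of the hash functions and the remaining client randomness. The variance bounds need, in addition, only that $\Pr[j_i=j_{i'}]\le1/k$ for distinct records with the same value.

**Hash functions.** Theorem 4.2 fails if the family is only pairwise independent. Let $m\ge3$ be a prime power, identify both $\mathcal D$ and $[m]$ with the field $\mathbb F_m$, and use the pairwise independent family $h(x)=ax+b$ with $a,b\in\mathbb F_m$. Let each $x\neq d$ occur $n/(m-1)$ times, so that $F_2=n^2/(m-1)$.

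Every $x\ne d$ collides with $d$ exactly when $a=0$. Hence any two records in the same row have the same collision indicator, and the calculation of Appendix A gives the exact variance formula with $n(n-1)$ in place of $P_d$. As $n\to\infty$ with $\epsilon,k,m$ fixed, the ratio of this variance to the bound of Theorem 4.2 tends to $(m-1)^2/m>1$.

Pan [7, Section 3.6] questions the need for three-wise independence. His positive result concerns clients who each sample from an entire pairwise independent family. The example shows that pairwise independence does not suffice when clients share $k$ functions drawn in advance.

**The exact variance.** A one-record dataset distinguishes the formula of [1] from the proposed correction in [6]. If $n=f(d)=1$, the raw count in [6] is a Bernoulli variable with some parameter $p$, so its variance is $p-p^2$ for every $k$. After rescaling, this agrees with Theorem 4.2. The expression stated in [6, Theorem 3] gives $p-p^2/k$ instead.

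## 6 Conclusion

We have proved the utility guarantees for CMS and HCMS by fixing the rows and counting pairs. In the CMS bound, the first term is the privacy noise. The other two count pairs of records with the same value and row: the second comes from pairing a record with itself, and the third from pairing it with another record.

## A Proof of the CMS Utility Guarantee

*Proof of Theorem 4.2.* Fix the rows $j_1,\dots,j_n$, which are independent of all other randomness. Until the final step, expectations are conditional on them.

**The error.** Let $I=\{i:d_i\ne d\}$, and put

$$
X_i=\frac{c\,\tilde v_i[h_{j_i}(d)]+1}2,\qquad C_i=\mathbb 1\{h_{j_i}(d_i)=h_{j_i}(d)\}.
$$

Record $i$ changes only row $j_i$, so $\frac1k\sum_j\mathrm M[j,h_j(d)]=\sum_iX_i$. Since $C_i=1$ for the $f(d)$ records outside $I$, equation (1) becomes

$$
\frac{m-1}m\bigl(\tilde f(d)-f(d)\bigr)=\underbrace{\sum_{i=1}^n(X_i-C_i)}_{N}+\underbrace{\sum_{i\in I}\Bigl(C_i-\frac1m\Bigr)}_{K}. \tag{2}
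$$

**The noise.** Let $B_i$ be the sign that client $i$ applies at position $h_{j_i}(d)$. The bit there was originally $2C_i-1$, so $X_i-C_i=(2C_i-1)(cB_i-1)/2$. Given the hash functions, $K$ and the signs $2C_i-1$ are constants, while the $B_i$ are independent signs of mean $1/c$. The terms of $N$ are then independent, with mean zero and variance $(c^2-1)/4=\sigma^2$. Hence

$$
\mathbb E[N]=\mathbb E[NK]=0,\qquad \mathbb E[N^2]=n\sigma^2. \tag{3}
$$

**The collisions.** For $i\in I$ we have $\mathbb E[C_i]=1/m$. Call $(i,i')\in I^2$ a *twin pair* if $d_i=d_{i'}$ and $j_i=j_{i'}$, allowing $i=i'$, and let $T$ be the number of twin pairs. For a twin pair, $C_i=C_{i'}$, so $\mathbb E[C_iC_{i'}]=1/m$. For any other pair, $\mathbb E[C_iC_{i'}]=1/m^2$: either the records use independent hash functions, or one three-wise independent function must agree on the three distinct elements $d,d_i,d_{i'}$. Hence

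$$
\mathbb E[K]=0,\qquad \mathbb E[K^2]=\sum_{i,i'\in I}\left(\mathbb E[C_iC_{i'}]-\frac1{m^2}\right)=\left(\frac1m-\frac1{m^2}\right)T. \tag{4}
$$

**The count.** Now average over the rows. Each record in $I$ is its own twin, and two distinct records in $I$ with the same value are twins with probability $1/k$. Thus $\mathbb E[T]=n-f(d)+P_d/k$. By (3) and (4), the quantity in (2) has mean zero and second moment

$$
n\sigma^2+\left(\frac1m-\frac1{m^2}\right)\left(n-f(d)+\frac{P_d}k\right)\;\le\; n\sigma^2+\frac nm+\frac{F_2}{km}.
$$

So $\tilde f(d)$ is unbiased, and multiplying by $(m/(m-1))^2$ gives both variance statements. □

## B Proof of the HCMS Utility Guarantee

*Proof of Theorem 4.4.* Fix the rows, and keep $I$, $C_i$, $K$ and $T$ from Appendix A. Identity (2) now holds with

$$
X_i=\gamma B_i\,H[h_{j_i}(d),\ell_i]\,H[\ell_i,h_{j_i}(d_i)].
$$

Given the hash functions, the $X_i$ are independent. Averaging over $B_i$ and $\ell_i$ shows that $X_i$ has conditional mean $\frac1m(H^2)[h_{j_i}(d),h_{j_i}(d_i)]=C_i$. Since $X_i^2=\gamma^2$, its conditional variance is $\gamma^2-C_i$. In place of (3) we therefore have

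$$
\mathbb E[N]=\mathbb E[NK]=0,\qquad \mathbb E[N^2]=n\gamma^2-f(d)-\frac{n-f(d)}m .
$$

Equation (4) and the count of twin pairs are unchanged. After averaging over the rows, the quantity in (2) has mean zero and second moment

$$
n\gamma^2-f(d)-\frac{n-f(d)}{m^2}+\left(\frac1m-\frac1{m^2}\right)\frac{P_d}k\;\le\; n\gamma^2+\frac{F_2}{km}.
$$

So $\tilde f(d)$ is unbiased, and multiplying by $(m/(m-1))^2$ gives the variance bound. □
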